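# Thresholds for uniqueness and tractability of robust Nash equilibria with Euclidean uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an N-person polymatrix game with m ≥ 3 pure strategies per player and nominal cost matrices of spectral norm at most one. Each cost matrix is known up to a Frobenius ball of radius ρ, and each opponent's strategy up to a Euclidean ball of radius σ. As ρ grows, every robust Nash equilibrium approaches the uniform profile. We ask how large ρ must be for the equilibrium to become unique or easy to compute. For two players and σ = 0, the threshold is ρ = 1. Above it the best responses are contractions, and below it the problem is PPAD-hard. For any fixed σ > 0, no value of ρ guarantees uniqueness, and the computational threshold moves to √m. Namely, the two-person problem is solvable in polynomial time for ρ ≥ √m, and is PPAD-hard for ρ = ⌊m^τ⌋ with any fixed 0 ≤ τ < 1/2. When N is part of the input, ρ ≥ 5 gives a contraction if σ = 0, whereas the problem is PPAD-hard for every fixed ρ if σ > 0. All hardness results concern inverse-polynomial accuracy.

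**Keywords.** non-cooperative games, robust Nash equilibrium, uniqueness, PPAD-hardness

## 1 Introduction

In a robust Nash equilibrium, each player minimizes the worst cost compatible with what he knows. The concept is due to Aghassi and Bertsimas [1] and to Hayashi, Yamashita and Fukushima [7]. Nishimura, Hayashi and Fukushima [11] extended it to N-person games with nonlinear costs and gave monotonicity conditions for uniqueness. In [12], the same authors treated the case where the cost matrices and the opponents' strategies are *both* subject to Euclidean uncertainty, with radii ρ and σ, and reduced it to a semidefinite complementarity problem. Their experiments follow an equilibrium as ρ increases and show it moving toward the uniform profile.

This suggests that sufficient uncertainty removes the strategic difficulty of a game, and a related model supports that expectation. Mazumdar, Panaganti and Shi [8] and Zhang and Mazumdar [16] showed that penalized pessimism about the opponent, combined with enough regularization, yields a tractable and unique equilibrium whatever the payoffs. Frobenius uncertainty acts as a regularizer [7, 10], so the model of [12] has both ingredients. There are also negative results. McMahan, Artiglio and Xie [10] proved PPAD-hardness for robust zero-sum games, using uncertainty sets tailored to the instance. Crespi, Radi and Rocca [5] found multiple equilibria in a robust Cournot duopoly. These results do not say what happens when the uncertainty sets are large balls.

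In this paper, we determine how much uncertainty is enough. We consider the model of [12] without quadratic terms, with m ≥ 3 strategies per player and nominal matrices of spectral norm at most one. The results are as follows, where hardness refers to inverse-polynomial accuracy.

| | σ = 0 | any fixed σ > 0 |
|---|---|---|
| N = 2, uniqueness in every game | if and only if ρ > 1 | for no ρ |
| N = 2, efficient computation | contraction for ρ > 1 | polynomial time for ρ ≥ √m |
| N = 2, PPAD-hardness | any fixed ρ < 1 | ρ = ⌊m^τ⌋, any fixed 0 ≤ τ < 1/2 |
| N part of the input | contraction for ρ ≥ 5 | PPAD-hard for any fixed ρ, with m = 4 |

Thus an arbitrarily small doubt about the opponent can undo the regularizing effect of a large doubt about the costs. The threshold √m reflects a more precise fact: for σ > 0 and ρ ≥ 1, about m/ρ² strategies remain a source of difficulty. It suffices to enumerate sets of at most m/ρ² unused strategies (Theorem 4.2). Conversely, any symmetric game with at most m/(18ρ²) strategies can be embedded (Theorem 4.3).

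Section 2 states the problem and describes the best responses. Sections 3 and 4 treat the cases σ = 0 and σ > 0, respectively. Section 5 gives a numerical example, and Section 6 contains some remarks.

We use the following notation. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The vector $\mathbf 1$ has all entries one, $\mathbf 1_J$ is the indicator of an index set $J$, and $e_l$ is a coordinate vector. The positive part $(\cdot)_+$ is taken entrywise. We write $S$ for the unit simplex in $\mathbb R^m$, $x^\circ:=\mathbf 1/m$ for its center, and $H:=\{h\mid \mathbf 1^\top h=0\}$. The orthogonal projector onto $H$ is $P$, and that onto the vectors of $H$ supported on $J$ is $P_J$. Inputs to algorithms are rational.

## 2 Preliminaries

### 2.1 Robust Nash equilibrium problem

Player $i$ chooses $x^i\in S$ and has the cost $\sum_{j\ne i}(x^i)^\top\hat A_{ij}\hat x^j$. We make the following assumption throughout.

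**Assumption A.** *We have $N\ge2$, $m\ge3$, $\rho>0$ and $\sigma\ge0$. For all $j\neq i$:*

(a) *$\hat A_{ij}$ ranges over $\{A_{ij}+\Delta\mid\|\Delta\|_F\le\rho\}$, where $\|A_{ij}\|_2\le1$;*

(b) *$\hat x^j$ ranges over $x^j+D$, where $D:=\{\delta\in H\mid\|\delta\|\le\sigma\}$.*

These are the uncertainty sets of [12]. Put $M_{ij}:=A_{ij}/\rho$. Since the maximum of $x^\top\Delta z$ over $\|\Delta\|_F\le\rho$ is $\rho\|x\|\|z\|$, the worst cost of player $i$, divided by $\rho$, is

$$F_i(x):=\sum_{j\ne i}\max_{\delta\in D}\left\{(x^i)^\top M_{ij}(x^j+\delta)+\|x^i\|\,\|x^j+\delta\|\right\}.\tag{2.1}$$

We may therefore specify a game by matrices with $\|M_{ij}\|_2\le1/\rho$. In particular, a game admissible for one value of $\rho$ is, after scaling, admissible for every smaller value.

**Definition 2.1.** A profile $x\in S^N$ is an *ε-equilibrium* if $F_i(x)\le F_i(y,x^{-i})+\varepsilon$ for all $i$ and all $y\in S$. A 0-equilibrium is a *robust Nash equilibrium*.

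Robust Nash equilibria exist by [12, Theorem 3.1]. We call a class of games *PPAD-hard* if finding an ε-equilibrium is PPAD-hard for some $\varepsilon$ inverse-polynomial in $N$ and $m$.

### 2.2 Best responses

For $w\in\mathbb R^m$, let $\lambda(w)$ be the unique number for which

$$U(w):=(\lambda(w)\mathbf 1-w)_+$$

is a unit vector. The map $U$ is continuous, and $U(w)=U(Pw)$. For nonempty $J$, let $W_J$ be the closed set of those $w$ with $w_l\le\lambda(w)$ for $l\in J$ and $w_l\ge\lambda(w)$ for $l\notin J$. These sets cover $\mathbb R^m$.

**Lemma 2.2.** (a) *We have $(\mathbf 1^\top U(w))^2\ge m(1-\|Pw\|^2)$, and $U(w)$ has at most $m\|Pw\|^2$ zero entries. In particular, $PU(w)=-Pw$ if $\|Pw\|<m^{-1/2}$.*

(b) *On $W_J$, we have $U(w)=-P_Jw+(1-\|P_Jw\|^2)^{1/2}\,\mathbf 1_J/\sqrt{|J|}$.*

*Proof.* Let $u=U(w)$. Since $|u_k-u_l|\le|w_k-w_l|$ and $\|Pu\|^2=\frac1{2m}\sum_{k,l}(u_k-u_l)^2$, we have $\|Pu\|\le\|Pw\|$. Moreover, $(\mathbf 1^\top u)^2=m(1-\|Pu\|^2)$, and this is at most the number of nonzero entries of $u$. This proves (a).

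For $w\in W_J$, the vector $u$ is supported on $J$ and $P_Ju=-P_Jw$. Its component along $\mathbf 1_J$ is nonnegative and is determined by $\|u\|=1$. This proves (b). □

**Lemma 2.3.** *Player $i$ has a unique best response $\mathrm{BR}_i(y^{-i})$ to any $y^{-i}$. If $x$ is an ε-equilibrium, then*

$$\|x^i-\mathrm{BR}_i(y^{-i})\|^2\le2m^{3/2}\Big(\varepsilon+2(1+1/\rho)\sum_{j\ne i}\|x^j-y^j\|\Big).$$

*Proof.* For $x\in S$ and $h\in H$, we have $(x^\top h)^2\le(\|x\|^2-1/m)\|h\|^2$. Hence the second derivative of $\|\cdot\|$ at $x$ along $h$ is at least $\|h\|^2/(m\|x\|^3)\ge\|h\|^2/m$. Since $\|x^j+\delta\|\ge m^{-1/2}$, the function $F_i$ is strongly convex in $x^i\in S$ with modulus $m^{-3/2}$. It is also $(1+1/\rho)$-Lipschitz in each $x^j$, $j\neq i$. Both claims follow. □

The maximand in (2.1) is convex in $\delta$. We replace it by a concave one, a standard device for trust-region problems (cf. [3]). For $y\in S$ and $\delta\in D$, put

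$$R(y,\delta):=(\|y\|^2+2y^\top\delta+\sigma^2)^{1/2}.$$

Then $m^{-1/2}\le\|y+\delta\|\le R(y,\delta)\le1+\sigma$, and $R(y,\delta)=\|y+\delta\|$ when $\|\delta\|=\sigma$. With $R_{ij}:=R(x^j,\delta^{ij})$, define

$$\Phi_i:=\sum_{j\ne i}\left\{(x^i)^\top M_{ij}(x^j+\delta^{ij})+\|x^i\|R_{ij}\right\}.$$

**Lemma 2.4.** *$F_i$ is the maximum of $\Phi_i$ over $\delta^{ij}\in D$ $(j\ne i)$. A strategy $x^i\in S$ equals $\mathrm{BR}_i(x^{-i})$ if and only if there are $\delta^{ij}\in D$ and $\nu_{ij}\ge0$ such that*

$$\frac{x^i}{\|x^i\|}=U(w^i),\qquad w^i:=\frac{\sum_{j\ne i}M_{ij}(x^j+\delta^{ij})}{\sum_{j\ne i}R_{ij}},\tag{2.2}$$

$$P\Big(M_{ij}^\top x^i+\frac{\|x^i\|}{R_{ij}}x^j\Big)=\nu_{ij}\delta^{ij},\qquad \nu_{ij}(\sigma-\|\delta^{ij}\|)=0.\tag{2.3}$$

*Condition (2.3) is omitted when $\sigma=0$.*

*Proof.* For the first claim, it suffices to show that each summand of $\Phi_i$ has a maximizer of norm $\sigma$. At a maximizer of smaller norm, the left side of the first equation in (2.3) vanishes. Since $\dim H\ge2$, there is a nonzero $h\in H$ with $h^\top x^j=0$, and then $h^\top M_{ij}^\top x^i=0$ as well. The summand is constant in the direction $h$, so the maximizer can be moved to the boundary of $D$.

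The function $\Phi_i$ is convex in $x^i$ and concave in $(\delta^{ij})_j$. By the minimax theorem, best responses are exactly the first components of its saddle points. Conditions (2.2) and (2.3) are the Karush–Kuhn–Tucker (KKT) conditions for a saddle point. □

Note that $\|w^i\|\le1/\rho$. By Lemma 2.2(a), all best responses therefore tend to $x^\circ$ as $\rho\to\infty$.

### 2.3 Two PPAD-hard problems

There is an absolute constant $c_0$ for which the following problems are PPAD-hard.

**(P1)** Given $C\in[1,2]^{n\times n}$, find a probability vector $s$ with $s^\top Cs\le\min_l(Cs)_l+n^{-c_0}$.

**(P2)** Given $c_{ij},b_{ij}\in[-1,1]$, put $h_i(d):=\sum_{j\ne i}(c_{ij}d_j+b_{ij})$. Find $d\in[-1,1]^N$ with $|h_i(d)|-d_ih_i(d)\le N^{-c_0}$ for all $i$.

Problem (P1) asks for an approximate symmetric equilibrium of a symmetric game; see [4] and [2, Theorem 2.2]. Problem (P2) asks for an approximate equilibrium of a polymatrix game with two actions per player [15].

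## 3 Uncertainty in the cost matrices only

In this section, we let $\sigma=0$ and identify $x^i$ with the unit vector $u^i:=x^i/\|x^i\|$.

**Theorem 3.1.** *Suppose that Assumption A holds with $N=2$ and $\sigma=0$.*

(a) *If $\rho>1$, each best response map contracts the angle between strategies by the factor $1/\rho$. The robust Nash equilibrium is unique, and alternating best responses converge to it linearly.*

(b) *If $\rho\le1$, some game has a continuum of robust Nash equilibria. For every fixed $\rho<1$, the class is PPAD-hard.*

*Proof.* (a) By (2.2), a best response map has the form $v\mapsto U(Mv)$ with $\|M\|_2\le c:=1/\rho<1$. Let $v,v'$ be unit vectors with $Mv,Mv'\in W_J$. Put $Y:=P_JM$ and $Z:=(c^2I-Y^\top Y)^{1/2}$. Then

$$(1-\|Yv\|^2)^{1/2}=(1-c^2+\|Zv\|^2)^{1/2},$$

and the right side is 1-Lipschitz in $Zv$. Lemma 2.2(b) gives

$$\|U(Mv)-U(Mv')\|^2\le\|Y(v-v')\|^2+\|Z(v-v')\|^2=c^2\|v-v'\|^2.$$

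The sets $W_J$ form a finite closed cover. Hence, for each $v$, this inequality holds for all sufficiently close $v'$. The map thus shortens every arc of the unit sphere by the factor $c$, and Banach's fixed point theorem applies.

(b) For $M_{12}=M_{21}=-I$, both players minimize $\|x^1\|\|x^2\|-(x^1)^\top x^2$. So every profile with $x^1=x^2$ is an equilibrium.

For hardness, we use the idea of an imitation game [9]. Given an instance of (P1), take $m=n$ and

$$M_{21}=-I,\qquad M_{12}=-I+\eta C,\qquad \eta:=(1/\rho-1)/(2n).$$

Let $(x,y)$ be an ε-equilibrium. Since $\mathrm{BR}_2(x)=x$, Lemma 2.3 gives $\|x-y\|^2\le2n^{3/2}\varepsilon$. Hence $x$ minimizes $F_1(\cdot,x)$ up to $\varepsilon':=\varepsilon+2(1+1/\rho)(2n^{3/2}\varepsilon)^{1/2}$. For $x_t:=(1-t)x+te_l$, we have

$$\|x_t\|\|x\|-x_t^\top x\le\tfrac12\|x_t-x\|^2\le t^2.$$

Therefore $\eta t\,(x^\top Cx-(Cx)_l)\le t^2+\varepsilon'$. Taking $t=\sqrt{\varepsilon'}$ shows that $x$ solves (P1) for a suitable inverse-polynomial $\varepsilon$. □

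A constant radius suffices for any number of players.

**Theorem 3.2.** *Suppose that Assumption A holds with $\sigma=0$ and $\rho\ge5$. Then the robust Nash equilibrium is unique, and simultaneous best responses converge to it linearly with rate $5/6$.*

*Proof.* Put $c=1/5$ and $\kappa=(1-c^2)^{-1/2}$. By Lemma 2.2(a), all best responses lie in the closed set of profiles with $\mathbf 1^\top u^j\ge\sqrt m/\kappa$ for all $j$. Take $x,\bar x$ in this set, and let $d:=\max_j\|u^j-\bar u^j\|$. Since $x^j=u^j/\mathbf 1^\top u^j$,

$$\frac{\|x^j-\bar x^j\|}{\|x^j\|}=\Big\|u^j-\frac{\mathbf 1^\top u^j}{\mathbf 1^\top\bar u^j}\bar u^j\Big\|\le(1+\kappa)d.$$

The definition of $w^i$ gives

$$\sum_{j\ne i}\|x^j\|\,(w^i-\bar w^i)=\sum_{j\ne i}\big\{M_{ij}(x^j-\bar x^j)+(\|\bar x^j\|-\|x^j\|)\bar w^i\big\},$$

so $\|w^i-\bar w^i\|\le2c(1+\kappa)d$. By Lemma 2.2(b) and the covering argument above, $U$ is $\kappa$-Lipschitz on the ball of radius $c$. The best response map is thus a contraction with factor $2c\kappa(1+\kappa)<5/6$. □

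## 4 Uncertainty in both the cost matrices and the strategies

In this section, we let $\sigma>0$. By (2.3), a worst-case deviation $\delta^{ij}$ is typically obtained by rescaling a vector to length $\sigma$. When that vector is short, a small move by the opponent causes a large change in what the player fears.

### 4.1 Multiplicity of equilibria

**Theorem 4.1.** *Suppose that Assumption A holds with $N=2$ and $\sigma>0$. Let $A_{12}=A_{21}=A$ be symmetric, with $A\mathbf 1=0$, and negative definite on $H$. Then, for every $\rho\ge(1+\sigma)\sqrt m$, the game has at least $2m-1$ robust Nash equilibria.*

*Proof.* The profile $(x^\circ,x^\circ)$ satisfies (2.2) and (2.3) with $\delta^{ij}=0$ and $\nu_{ij}=0$.

Let $f\in H$ be a unit vector with $Af=-\rho af$, so that $0<a\le1/\rho$. Put $\psi(t):=t(1/m+t^2)^{-1/2}$. By the intermediate value theorem, there is $t>0$ with

$$\psi(t)=a\,\psi(t+\sigma).\tag{4.1}$$

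Since $\psi(t)<m^{-1/2}$, we have $t^2<1/(m(m-1))$, and hence $x:=x^\circ+tf\in S$. We verify Lemma 2.4 for the profile $(x,x)$ with $\delta^{ij}=\sigma f$.

First, $w^i=-a\psi(t+\sigma)f=-\psi(t)f$, which gives (2.2). Next, the projected vector in (2.3) equals $t(\|x\|/R_{ij}-a)f$. Its coefficient is nonnegative, because

$$\frac{\|x\|}{R_{ij}}\ge\frac{\|x\|}{\|x\|+\sigma}\ge\frac1{1+\sigma\sqrt m}\ge a.$$

Thus $(x,x)$ is an equilibrium. An orthonormal eigenbasis of $H$ and its negatives give $2(m-1)$ distinct equilibria of this form. □

By the scaling remark after (2.1), no value of $\rho$ guarantees uniqueness.

### 4.2 An algorithm for large radii

Once the supports and a bounded number of scalars are fixed, the equilibrium conditions become linear. We solve them by Cramer's rule, following the approach of Grigoriev and Pasechnik [6] to quadratic maps. The linear system may be highly singular, so we first perturb the game. We use auxiliary players for the deviations, as in [8].

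We also use the following result of Renegar [13]. A first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in the number, degrees and bit lengths of its polynomials.

**Theorem 4.2.** *Fix $N$, suppose that Assumption A holds with $\sigma>0$, and put $k:=\min\{m,\lfloor m/\rho^2\rfloor\}$. A profile within distance $\varepsilon$ of an exact robust Nash equilibrium can be computed in time*

$$\Big(\sum_{l=0}^k\binom ml\Big)^N\cdot\mathrm{poly}(\text{input length},\log(1/\varepsilon)).$$

*In particular, the time is polynomial if $\rho\ge c\sqrt m$ for a fixed $c>0$.*

*Proof.* **Step 1: a perturbed game.** Let $\omega=(\omega^i,\omega^{ij})\in\mathbb R^{N^2m}$. Let player $i$ minimize $\Phi_i+(\omega^i)^\top x^i$ over $S$, and let an auxiliary player $(i,j)$ maximize $\Phi_i+(\omega^{ij})^\top\delta^{ij}$ over $D$. This is a convex game on compact sets, so it has an equilibrium [14]. By Lemma 2.4 and continuity, limits of such equilibria as $\omega\to0$ give robust Nash equilibria.

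At an equilibrium, $x^i/\|x^i\|=U(w^i+\omega^i/\sum_jR_{ij})$. For all sufficiently small $\omega$, Lemma 2.2(a) shows that the support $J_i$ of $x^i$ has at least $m-k$ elements. The KKT conditions consist of the equations

$$\begin{aligned}
&\Big[\sum_{j\ne i}\big(M_{ij}(x^j+\delta^{ij})+\alpha_{ij}x^i\big)+\omega^i\Big]_l=\lambda_i\qquad(l\in J_i),\\
&M_{ij}^\top x^i+\alpha'_{ij}x^j+\omega^{ij}=\nu_{ij}\delta^{ij}+\mu_{ij}\mathbf 1,
\end{aligned}\tag{4.2}$$

and the following side conditions:

- the first line of (4.2) holds with $\ge$ for $l\notin J_i$;
- $x^i\in S$, $\delta^{ij}\in D$, $\nu_{ij}\ge0$ and $\nu_{ij}(\sigma^2-\|\delta^{ij}\|^2)=0$;
- $\alpha_{ij}>0$, $\alpha_{ij}\alpha'_{ij}=1$ and $\alpha_{ij}^2\|x^i\|^2=R_{ij}^2$.

Collect the scalars $\alpha_{ij},\alpha'_{ij},\nu_{ij},\mu_{ij},\lambda_i$ in $t\in\mathbb R^q$, where $q:=4N(N-1)+N$. Collect the $\delta^{ij}$ and the entries $x^i_l$, $l\in J_i$, in $\zeta$. Then (4.2) is a square system

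$$B(t)\zeta=g(t)-\omega',$$

where $B$ and $g$ are affine with rational coefficients, and $\omega'$ is a subvector of $\omega$.

**Step 2: bounded corank.** Put $p:=2q+1$, and define the entries of $\omega$ by

$$\omega_l:=\sum_{r=1}^pa_rs_r^l\qquad(l=1,\dots,N^2m).$$

Suppose that the $2p$ real numbers $a_r,s_r$ are algebraically independent over $\mathbb Q$. We claim that $B(t)$ has corank at most $q$ whenever the system is solvable.

Otherwise, the left kernel of $B(t)$ contains $q+1$ independent vectors with entries in the field $\mathbb Q(t)$. Applying them to the system gives linearly independent polynomials $\pi_0,\dots,\pi_q$ over $\mathbb Q(t)$ with

$$\sum_{r=1}^pa_r\pi_h(s_r)\in\mathbb Q(t)\qquad(h=0,\dots,q).$$

The field $\mathbb Q(t)$ has transcendence degree at most $q$. Hence some $p-q=q+1$ of the $s_r$ are algebraically independent over it. For these indices, the matrix $(\pi_h(s_r))$ is nonsingular, since its determinant is a nonzero polynomial in them. The corresponding $q+1$ numbers $a_r$ therefore lie in the field generated by $t$, $s$ and the other $q$ numbers $a_r$. Thus $\mathbb Q(t,s,a)$ has transcendence degree at most $q+p+q<2p$, a contradiction.

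**Step 3: search.** A *chart* is a choice of supports with $|J_i|\ge m-k$, together with a square submatrix of $B(t)$ obtained by deleting at most $q$ rows and as many columns. The number of charts is $(\sum_{l\le k}\binom ml)^N$ times a polynomial in $m$.

Where the submatrix is nonsingular, Cramer's rule expresses $\zeta$ rationally in $t$, $a$, $s$ and the at most $q$ entries $\zeta'$ belonging to the deleted columns. Substitute this expression into (4.2) and the side conditions, clear denominators by even powers, and add the nonsingularity condition. We obtain a formula $\Psi(t,a,s,\zeta')$ in a fixed number of variables, with $O(m)$ polynomials of degree $O(m)$. It can be constructed in polynomial time, the determinants being found by interpolation.

Call a closed box $\mathcal B\subset\mathbb R^{Nm}$ *good* for the chart if

$$\forall\eta>0\ \ \exists(t,a,s,\zeta'):\quad\Psi,\quad\|a\|^2+\|s\|^2\le\eta,\quad x\in\mathcal B.$$

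This is decidable in polynomial time by [13]. Apply Steps 1 and 2 to a sequence of algebraically independent tuples $(a,s)\to0$. Some chart occurs infinitely often, and $[0,1]^{Nm}$ is good for it.

If a box is good, then so is one of its two halves. Moreover, every good box contains a robust Nash equilibrium, by compactness. So we find a chart for which the cube is good, bisect until the diameter is at most $\varepsilon$, and return a profile in the last box. □

Since each $F_i$ is Lipschitz, this also yields ε-equilibria within the same time bound.

### 4.3 Hardness for two players

For the rest of this section, let $\rho\ge1$ and $\Lambda:=\lceil N+m+\rho+\sigma+1/\sigma\rceil$. We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The symbol $O^*(Y)$ denotes a scalar or vector of norm $\lesssim Y$.

We put $\xi:=\Lambda^{-c_1}$, where $c_1$ is a sufficiently large absolute integer. None of the implied exponents depends on $c_1$, so every term $O^*(\xi)$ below is as small as we need.

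**Theorem 4.3.** *Let $\rho\ge1$, $\sigma>0$ and $m\ge18n\rho^2$, and let an instance of (P1) of size $n$ be given. In time polynomial in $m$ and the input length, one can construct a two-person game satisfying Assumption A and $\|A_{ij}\|_F\le1$, and recover a solution of the instance from any $\xi^{160}$-equilibrium of that game.*

In the construction, player 2 is almost indifferent about using $n$ of his strategies and gives them tiny probabilities. Player 1 amplifies these probabilities and returns them through the matrix $C$.

*Proof.* **Construction.** Split the strategies into $K=\{0,1,\dots,n\}$ and a set $L$ of size $\ell=m-n-1\ge16n\rho^2$. Put $\Pi:=P_K$. Let $f\in H$ be a unit vector supported on $L$, with four entries equal to $\pm1/2$. Define $n\times m$ matrices $E$ and $T$ by

$$\bar y:=Ey=(y_1,\dots,y_n)^\top,\qquad Ty=(y_1-y_0,\dots,y_n-y_0)^\top.$$

Note that $T=T\Pi$. Put $z^\circ:=x^\circ+\sigma f$ and $\alpha_\circ:=(m/\ell+m\sigma^2)^{-1/2}$. Choose positive rationals $a,b$ with

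$$|\ell a-\alpha_\circ|\le\xi^3,\qquad\theta_\circ:=\ell^{-1/2}-b\|z^\circ\|\in[\xi^5,2\xi^5].$$

The game is given by

$$\begin{aligned}
M_{12}&:=-\xi^3\Pi+\mathbf 1(a\mathbf 1_K+\xi^6f)^\top,\\
M_{21}&:=b(\mathbf 1_K+e_0)(z^\circ)^\top+m^{-1}\mathbf 1f^\top+\xi E^\top CT.
\end{aligned}$$

Since $\alpha_\circ\le\sqrt{\ell/m}$, we have

$$\|M_{12}\|_F\le\sqrt{\frac{n+1}\ell}+O^*(\xi^3),\qquad\|M_{21}\|_F\le\frac{\sqrt{n+4}+1}{\sqrt\ell}+O^*(\xi).$$

Both bounds are at most $1/\rho$, as required.

Let $(\tilde x,\tilde y)$ be a $\xi^{160}$-equilibrium, and put

$$y:=\mathrm{BR}_2(\mathrm{BR}_1(\tilde y)),\qquad x:=\mathrm{BR}_1(y),\qquad y^+:=\mathrm{BR}_2(x).$$

Four applications of Lemma 2.3 give

$$y=\tilde y+O^*(\xi^{10}),\qquad y^+=\tilde y+O^*(\xi^{10}).\tag{4.3}$$

Let $(\delta,\nu,R)$ and $(\gamma,\nu',R')$ be the quantities that Lemma 2.4 attaches to the best responses $x$ and $y^+$, respectively. Put $\alpha:=\|x\|/R$ and $\alpha':=\|y^+\|/R'$. Then $\alpha\asymp\alpha'\asymp1$.

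**Step 1: the response of player 1.** By (2.2) and Lemma 2.2(a),

$$x=x^\circ+p,\qquad p=\xi^3\alpha\,\Pi(y+\delta),\qquad p=\Pi p,\qquad\|p\|\le\xi^3.\tag{4.4}$$

This uses nothing about $y$. Hence $\mathrm{BR}_1(\tilde y)$ also has the form $x^\circ+p$ with $p=\Pi p$ and $\|p\|\le\xi^3$.

**Step 2: the response of player 2.** Condition (2.3) reads

$$\nu'\gamma=\big(m^{-1}+b\sigma(\mathbf 1_K+e_0)^\top y^+\big)f+\xi T^\top C^\top\bar y^++\alpha'p.$$

The last two terms lie in the range of $\Pi$, which is orthogonal to $f$. Hence $\nu'\ge1/(m\sigma)$ and $\|\gamma\|=\sigma$, and

$$\gamma=\Pi\gamma+(\sigma^2-\|\Pi\gamma\|^2)^{1/2}f,\qquad\Pi\gamma=(\xi T^\top C^\top\bar y^++\alpha'p)/\nu'.\tag{4.5}$$

Thus $z:=x+\gamma$ satisfies $\|z\|=R'$ and

$$\|z-z^\circ\|\lesssim\xi^3+\xi\|\bar y^+\|.\tag{4.6}$$

Put $v:=y^+/\|y^+\|$ and $\beta:=b(z^\circ)^\top z/\|z\|$. By (2.2), there is a number $\mu$ such that, with $\theta:=\mu-\beta$,

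$$v_l=\mu_+\ \ (l\in L),\qquad v_0=(\mu-2\beta)_+,\qquad\bar v=(\theta\mathbf 1-\xi CTz/R')_+.\tag{4.7}$$

Clearly $\mu\le\ell^{-1/2}$. The cosine of the angle between $z$ and $z^\circ$ is $1+O^*(\|z-z^\circ\|^2)$, so

$$\beta=\ell^{-1/2}-\theta_\circ+O^*(\xi^6+\xi^2\|\bar y^+\|^2).$$

It follows that $v_0=0$ and $\theta_+\lesssim\xi^5+\xi^2\|\bar y^+\|$. Since $Tz^\circ=0$, (4.6) and (4.7) give $\|\bar v\|\lesssim\xi^4+\xi^2\|\bar y^+\|$. As $\|\bar y^+\|\le\|\bar v\|$, we conclude that $\|\bar v\|\lesssim\xi^4$. Now $\ell\mu_+^2=1-\|\bar v\|^2$ yields $\mu=\ell^{-1/2}+O^*(\xi^8)$. Hence

$$\theta=\theta_\circ+O^*(\xi^6)\asymp\xi^5.\tag{4.8}$$

This step used only $p=\Pi p$ and $\|p\|\le\xi^3$, so it applies to $y$ as well. Thus $y$ and $y^+$ vanish at index 0 and are constant on $L$, and $\|\bar y\|,\|\bar y^+\|\lesssim\xi^4$.

**Step 3: the amplification factor.** Condition (2.3) for player 1 reads

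$$\nu\delta=-\xi^3p+aP\mathbf 1_K+\xi^6f+\alpha Py.\tag{4.9}$$

The inner product with $f$ gives $\nu f^\top\delta=\xi^6$. Hence $\nu>0$ and $\|\delta\|=\sigma$. Applying $\Pi$ to (4.9) and using (4.4), we get $(\nu+\xi^6\alpha)\Pi\delta=\alpha(1-\xi^6)\Pi y$. Therefore

$$p=G\,\Pi y,\qquad G:=\frac{\xi^3\alpha(\nu+\alpha)}{\nu+\xi^6\alpha}\le\alpha\xi^{-3}.\tag{4.10}$$

Since $Ty=\bar y$, (4.5) gives

$$Tz=G(1+\alpha'/\nu')\bar y+(\xi/\nu')TT^\top C^\top\bar y^+.$$

Put $g:=\xi G(1+\alpha'/\nu')/R'$, so that $g\asymp\xi G\lesssim\xi^{-2}$. Substituting into (4.7), and using (4.3) and $\|\bar y^+\|\lesssim\xi^4$, we obtain

$$\bar v=\big(\theta\mathbf 1-gC\bar y^++O^*(\xi^6)\big)_+.\tag{4.11}$$

By (4.8), this is impossible if $\bar y^+=0$. Take an index $l$ with $\bar y^+_l>0$. The entries of $C$ are at least one, so

$$g\|\bar y^+\|_1\le g(C\bar y^+)_l\lesssim\xi^5.\tag{4.12}$$

By (4.3) and (4.10), $\|p\|\le G\|\bar y\|\lesssim\xi^4$. Then (4.4) gives $\Pi\delta=O^*(\xi)$.

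**Step 4: the factor is large.** Put $t:=\mathbf 1_K^\top\delta$. The inner product of (4.9) with $\mathbf 1_K$ gives

$$\nu t=\frac{n+1}m(\alpha_\circ-\alpha)+O^*(\xi^3).$$

On the other hand, $y=\mathbf 1_L/\ell+O^*(\xi^4)$, so $R^2=1/\ell+\sigma^2-2t/\ell+O^*(\xi^4)$. Together with $\|x\|^2=1/m+O^*(\xi^6)$, this gives $\alpha^{-2}=\alpha_\circ^{-2}-2mt/\ell+O^*(\xi^4)$. Equivalently,

$$\alpha-\alpha_\circ=2m\kappa t/\ell+O^*(\xi^4),\qquad\kappa:=\frac{\alpha^2\alpha_\circ^2}{\alpha+\alpha_\circ}\asymp1.$$

Hence $(\nu+2(n+1)\kappa/\ell)\,t=O^*(\xi^3)$. Since $\nu>0$, we get $t=O^*(\xi^3)$.

By (4.9), $\delta$ lies in the orthogonal sum of the range of $\Pi$, the line through $P\mathbf 1_K$, and the line through $f$. We have shown that its first two components are $O^*(\xi)$. As $\|\delta\|=\sigma$ and $f^\top\delta>0$, it follows that $f^\top\delta\ge\sigma/2$. Thus $\nu\lesssim\xi^6$, and (4.10) yields $G\asymp\xi^{-3}$ and $g\asymp\xi^{-2}$.

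**Step 5: recovery.** Now (4.12) gives $\|\bar v\|\lesssim\xi^7$. By (4.11),

$$g(C\bar y^+)_l\ge\theta+O^*(\xi^6)\ \text{ for all }l,\qquad g(C\bar y^+)_l=\theta+O^*(\xi^6)\ \text{ if }\bar y^+_l>0.$$

The entries of $C$ lie in $[1,2]$, so $g\|\bar y^+\|_1\asymp\xi^5$ and $\|\bar y^+\|_1\asymp\xi^7$. Hence $s:=\bar y^+/\|\bar y^+\|_1$ satisfies

$$s^\top Cs\le\min_l(Cs)_l+O^*(\xi).$$

By (4.3), the rational vector $E\tilde y/\|E\tilde y\|_1$ equals $s+O^*(\xi^3)$. It therefore solves (P1). □

**Corollary 4.4.** *Fix $\sigma>0$. The class of two-person games satisfying Assumption A is PPAD-hard for every fixed $\rho>0$. It is also PPAD-hard for $\rho=\lfloor m^\tau\rfloor$ with any fixed $0\le\tau<1/2$.*

*Proof.* For fixed $\rho\ge1$, take $m=\lceil18n\rho^2\rceil$ in Theorem 4.3. Smaller radii follow by scaling. For $\rho=\lfloor m^\tau\rfloor$, take $m=(18n)^r$ with a fixed integer $r\ge1/(1-2\tau)$. □

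### 4.4 Hardness for many players

With many players, even full supports do not make the problem easy.

**Theorem 4.5.** *Fix $\sigma>0$ and $\rho>0$. When $N$ is part of the input, the class of games satisfying Assumption A with $m=4$ is PPAD-hard.*

*Proof.* By scaling, we may assume $\rho\ge1$. Put $f:=\frac12(1,1,-1,-1)^\top$ and $f':=\frac12(1,-1,1,-1)^\top$. Given an instance of (P2), define

$$M_{ij}:=-\xi^2f(c_{ij}f+\sigma b_{ij}\mathbf 1)^\top+\xi^3\mathbf 1(f')^\top.$$

Then $\|M_{ij}\|_F\lesssim\xi^2$, so Assumption A holds. By (2.2) and Lemma 2.2(a), every best response has the form $x^\circ+tf$ with $t=O^*(\xi^2)$.

Let $\tilde x$ be a $\xi^{16}$-equilibrium. Put

$$x^i:=\mathrm{BR}_i(\tilde x^{-i})=x^\circ+t_if,\qquad y^i:=\mathrm{BR}_i(x^{-i})=x^\circ+t_i^+f.$$

By Lemma 2.3, both $t_i$ and $t_i^+$ equal $f^\top\tilde x^i+O^*(\xi^4)$. Define

$$\alpha_\circ:=(1+4\sigma^2)^{-1/2},\qquad s_j:=\alpha_\circ t_j/\xi^3,\qquad d_j:=\phi(s_j),\qquad\phi(s):=s(1+s^2)^{-1/2}.$$

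Apply Lemma 2.4 to $y^i$. We have $\|y^i\|/R_{ij}=\alpha_\circ+O^*(\xi^2)$, so (2.3) becomes

$$\nu_{ij}\delta^{ij}=\xi^3\big(f'+(s_j+O^*(\xi))f\big).$$

Hence $\|\delta^{ij}\|=\sigma$. Since $\phi$ is 1-Lipschitz, $f^\top\delta^{ij}=\sigma d_j+O^*(\xi)$. Now (2.2) gives

$$t_i^+=\xi^2\kappa_i\big(\sigma h_i(d)+O^*(\xi)\big),\qquad\kappa_i:=\|y^i\|\Big/\sum_{j\ne i}R_{ij}\asymp1.$$

Therefore $h_i(d)=\xi s_i/(\alpha_\circ\kappa_i\sigma)+O^*(\xi)$. Since $|s|-s\phi(s)\le|s|/(1+s^2)\le1/2$, we obtain

$$|h_i(d)|-d_ih_i(d)\lesssim\xi.$$

Finally, $d_j=\phi(\alpha_\circ f^\top\tilde x^j/\xi^3)+O^*(\xi)$. So a solution of (P2) can be computed from $\tilde x$ in polynomial time. □

## 5 Numerical example

We illustrate Theorem 4.1 with $m=3$ and

$$A_{12}=A_{21}=-\frac1{12}\begin{bmatrix}7&-5&-2\\-5&7&-2\\-2&-2&4\end{bmatrix}.$$

This matrix has the eigenvalues $-1$ and $-1/2$ on $H$, with eigenvectors $f_1=(1,-1,0)^\top/\sqrt2$ and $f_2=(1,1,-2)^\top/\sqrt6$.

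For $\sigma=0$ and $\rho>1$, the uniform profile is the only equilibrium, by Theorem 3.1. For $\sigma=0.5$, solving the scalar equation (4.1) gives the strategies $x$ in Table 1. For each of them, both $(x,x)$ and $(2x^\circ-x,\,2x^\circ-x)$ are equilibria, and the uniform profile is a fifth one.

Table 1. Robust Nash equilibrium strategies for σ = 0.5

| ρ | direction $f_1$ | direction $f_2$ |
|---|---|---|
| 3 | (0.438, 0.228, 0.333) | (0.361, 0.361, 0.278) |
| 10 | (0.361, 0.305, 0.333) | (0.341, 0.341, 0.318) |
| 30 | (0.342, 0.324, 0.333) | (0.336, 0.336, 0.328) |

The equilibria approach the uniform profile, as in [12], but they never merge. Along each of the four nonuniform branches, the worst-case deviation stays equal to $\pm\sigma f_1$ or $\pm\sigma f_2$. The equilibria thus rest on quite different fears, even when the strategies are nearly equal.

## 6 Concluding remarks

We have shown that, in two-person games, uncertainty about the opponent's strategy destroys the uniqueness threshold at $\rho=1$ and moves the computational threshold to $m^{1/2}$, up to the factor $m^{o(1)}$. With many players, it removes the computational threshold altogether.

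Several questions remain. The negative results apply to the larger class of quadratic games in [12], but the positive results are stated here only for polymatrix costs. The constant 5 in Theorem 3.2 has not been optimized. The polynomial in Theorem 4.2 has large degree, and a practical method for $\rho\ge\sqrt m$ would be useful. Finally, our reductions need high, though inverse-polynomial, accuracy. Some accuracy requirement is unavoidable, since the uniform profile becomes an approximate equilibrium as $\rho$ grows. It would be interesting to determine the accuracy at which hardness begins.
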